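# A Characterization of the Modified Halpern-Pearl Definition of Causality

Claude

*Autonomous unpublished manuscript*

## Abstract

When Halpern [2015] introduced the modified Halpern-Pearl (HP) definition of actual causality, he supported it with examples, and remarked that he knew of no way to prove that a definition is the right one. Here the definition is derived from two principles about the level of detail in a causal model. The first says that a set of events containing a cause still contains one when the model is refined. The second says that a part of a model that affects the rest only through one yes/no event can be abbreviated by some single equation. Among all definitions that meet four elementary conditions shared by the three HP definitions, exactly two satisfy these principles: the but-for definition and the modified HP definition. Thus, one case of preemption determines the verdict in every finite recursive model. It is also shown that (a) giving a definition access to default values yields no further solutions, (b) if only binary variables are allowed, there is exactly one further solution, which is transitive, and (c) the modified definition captures exactly the part of the original and updated HP definitions that survives refinement.

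## 1 Introduction

Courts, accident investigators, and programmers all have to decide which particular events brought about a particular outcome. This is the problem of *actual causality*. The traditional answer is the but-for test: $A$ caused $B$ if $B$ would not have occurred without $A$. That answer is too narrow, as a standard story shows (see [Paul and Hall, 2013]):

> Suzy and Billy each throw a rock at a bottle. Both aim well, but Suzy's rock arrives first and breaks it. Billy's rock passes through the place where the bottle stood.

Suzy's throw is a cause, although the bottle would have broken without it.

Many repairs have been proposed. The best known use structural equations: the *original* and *updated* definitions of Halpern and Pearl [2001; 2005], and the *modified* definition of Halpern [2015]. The last of these develops an idea of Hitchcock [2001], and applies the but-for test while holding some variables at their actual values.

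The case for each proposal has rested mainly on examples. Glymour et al. [2010] argue that there are far too many examples for this method to succeed. Halpern [2015, Section 2.3] says that ideally he would prove a theorem singling out one variant as right, but that he sees no way of doing so.

There is a second difficulty. Verdicts can change when variables are added to a model. Halpern and Hitchcock [2010] ask for a mathematical account of when they are stable, and Halpern [2016a] shows that they can alternate forever as more variables are added.

In this paper, I use the second difficulty to address the first. Every equation in a model abbreviates a more detailed mechanism, so we might want verdicts to be independent of the level of detail. That demand leaves only the but-for test, since we can always eliminate every variable except the putative cause and the effect. I consider two weaker demands.

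- *Stability*: filling in details may narrow down which of several events was the cause, but it does not clear all of them.
- *Modularity*: a part of a model that affects the rest only through one yes/no event can be replaced by *some* single equation, without changing the verdicts about the rest.

Neither principle mentions contingencies or holding variables fixed. Nevertheless, I show that, given four elementary conditions satisfied by all the HP definitions, *the but-for definition and the modified HP definition are the only stable and modular definitions*. The competing definitions need not have any particular logical form, or even be computable. So anyone who accepts these conditions and principles, and thinks that Suzy's throw is a cause, is committed to the modified definition in every model.

The rest of the paper proceeds as follows. Section 2 states the principles and the theorem. Section 3 illustrates them with examples. Section 4 considers the original and updated definitions, defaults, transitive definitions, and earlier arguments from principles. Section 5 concludes. The longer proofs are in the appendices.

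## 2 The definitions and the principles

### 2.1 Causal models and tests

A *causal model* $M$ has exogenous variables and finitely many endogenous variables. Each endogenous variable $V$ has a finite range and an equation $V=F_V$. Models are *recursive*: the endogenous variables can be ordered so that $F_V$ depends only on exogenous variables and on variables that precede $V$. A *context* $\vec u$ assigns values to the exogenous variables, and so determines the *actual value* of each endogenous variable. As usual, $(M,\vec u)\models[\vec Z\gets\vec z]\varphi$ means that $\varphi$ holds in context $\vec u$ once the equations for $\vec Z$ are replaced by $\vec Z=\vec z$.

A *query* is a tuple $(M,\vec u,\vec X,Y)$, where $\vec X$ is a possibly empty set of endogenous variables and $Y\notin\vec X$ is an endogenous variable with at least two values. I write $\vec x$ and $y$ for their actual values. A *test* is an arbitrary classification of queries into those that *pass* and those that *fail*.

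Each test gives a definition of causality in the HP format. The conjunction $\vec X=\vec x$ is a cause of $Y=y$ if these are the actual values (AC1), the query passes (AC2), and the query fails for every proper subset of $\vec X$ (AC3). A Boolean combination of events can be treated as an effect by adding a variable that records its truth value.

Four tests will be of interest.

- The *but-for test* asks for a setting $\vec x'$ such that $(M,\vec u)\models[\vec X\gets\vec x'](Y\ne y)$.
- The *modified test* asks for a setting $\vec x'$ and a set $\vec W$ disjoint from $\vec X$, with actual values $\vec w$, such that
$$(M,\vec u)\models[\vec X\gets\vec x',\vec W\gets\vec w](Y\ne y).\tag{1}$$
This is condition AC2(a$^m$) of [Halpern, 2015].
- The *original test* allows an arbitrary $\vec w$ in (1). It adds the requirement that, for every set $\vec Z'$ of the remaining variables, with actual values $\vec z'$,
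$$(M,\vec u)\models[\vec X\gets\vec x,\vec W\gets\vec w,\vec Z'\gets\vec z'](Y=y).\tag{2}$$
- The *updated test* further requires (2) with any subset of $\vec W$ in place of $\vec W$.

A query that passes the modified test passes the updated test, and hence the original test.

### 2.2 Basic tests and stable tests

**Definition 2.1:** A test is *basic* if it satisfies the following conditions.

**B1.** The result depends only on the ranges of the endogenous variables, the values $\vec x$, and the equations for the variables outside $\vec X$, with $\vec u$ plugged in. It is unaffected by renaming variables or values.

**B2.** The result is unaffected by deleting a variable outside $\vec X\cup\{Y\}$ on which no equation depends.

**B3.** The result is unaffected by identifying two values of a variable outside $\vec X$, if no equation distinguishes them. (If the variable is $Y$, neither value may be $y$.)

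**B4.** If there are no endogenous variables besides $\vec X$ and $Y$, the test agrees with the but-for test. ∎

B1–B3 say that idle features of the description do not matter. B4 says that if $Y$ could have been different, and $\vec X$ is all that there is, then $\vec X$ contains a cause; if $Y$ could not have been different, it does not. All four tests above are basic. They always intervene on $\vec X$, and the operations in B1–B3 preserve the truth of the formulas corresponding to (1) and (2).

To *eliminate* a variable $H\notin\vec X\cup\{Y\}$ is to substitute $F_H$ for $H$ in the other equations and then delete $H$. Say that $M'$ *refines* $M$ if $M$ results from $M'$ by eliminating zero or more variables. Then $M'$ is a conservative extension of $M$ in the sense of Halpern [2016a]. The two models agree on all counterfactuals about the variables of $M$.

**Definition 2.2:** A test is *stable* if, whenever $(M,\vec u,\vec X,Y)$ passes and $M'$ refines $M$, the query $(M',\vec u,\vec X,Y)$ passes. ∎

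Because of AC3, stability allows a cause to shrink. In a model that says only that the bottle breaks if either child throws, the cause may be the pair of throws. After we add variables saying whose rock hit, it may be Suzy's throw alone.

### 2.3 Mechanisms and modular tests

For basic tests, queries have a convenient normal form. By B1, we can discard the context and the equations for $\vec X$, and put $\vec X$ first in the order. By B2, we can delete the variables after $Y$. By B3, we can identify all values of $Y$ other than $y$. Finally, we can rename values so that **the actual value of every variable is 0**.

I call the result a *mechanism*, and write it as
$$m=(V_1=F_1;\ \ldots;\ V_k=F_k;\ Y=G).$$
The variables in $\vec X$ are its *inputs*, $V_1,\ldots,V_k$ are its *hidden variables*, and $Y$ is its *output*. The output has range $\{0,1\}$; the other ranges are arbitrary finite sets containing 0. Each right-hand side is a function of the inputs and the earlier hidden variables, and is *zero-preserving*: it is 0 when all its arguments are 0. Every such list is the normal form of some query, so I speak of mechanisms as passing or failing.

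A *gate* is a mechanism with no hidden variables. I identify it with the function on its right-hand side. Eliminating all the hidden variables of $m$ gives a gate $|m|$, its input-output function. B4 says that a gate passes iff it is not identically 0. The but-for test is passed by $m$ iff $|m|\ne0$.

A mechanism $m$ is a *component* of a mechanism $n$ if

- the equations of $m$ are among those of $n$;
- each input of $m$ is an input of $n$ or a variable that precedes the equations of $m$; and
- no equation of $n$ outside $m$ depends on a hidden variable of $m$.

Two mechanisms with the same inputs and output are *interchangeable*, written $m\approx m'$, if replacing one by the other as a component never changes the result of the test. (Hidden variables are renamed to avoid clashes.)

**Definition 2.3:** A basic test is *modular* if every mechanism is interchangeable with some gate. Such a gate is a *summary* of the mechanism. ∎

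Modularity does not say what the summary is. In particular, it need not be $|m|$, and it may depend on which values are actual. If a test is not modular, then there is a mechanism for which every one-equation abbreviation gives the wrong verdict in some surroundings.

### 2.4 The characterization

**Proposition 2.4:** *The but-for test and the modified test are basic, stable, and modular.*

**Proof:** We have seen that they are basic. They are stable because refinement preserves counterfactuals about the old variables. For the but-for test, $|m|$ is a summary of $m$.

For the modified test, call an assignment to the variables of a mechanism *admissible* if each variable other than an input has either the value 0 or the value given by its equation. A mechanism passes iff some admissible assignment gives the output the value 1. For a setting $p$ of the inputs of $m$, let $g(p)=1$ iff such an assignment extends $p$. Then $g$ is zero-preserving. Given $p$, the set of admissible output values is $\{0,g(p)\}$, both for $m$ and for the gate $g$. The rest of a mechanism sees a component only through its output, so $m\approx g$. ∎

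The main result is the converse.

**Theorem 2.5:** *A test that is basic, stable, and modular is either the but-for test or the modified test.*

**Proof:** See Appendix A. ∎

**Corollary 2.6:** *The modified test is the only basic, stable, and modular test that makes Suzy's throw a cause of the bottle breaking.*

Here the model is the usual one, with $\mathit{SH}=\mathit{ST}$, $\mathit{BH}=\mathit{BT}\wedge\neg\mathit{SH}$, and $\mathit{BS}=\mathit{SH}\vee\mathit{BH}$, in the context where $\mathit{ST}=\mathit{BT}=1$. The variables say who throws, who hits, and whether the bottle shatters. Suzy's throw fails the but-for test, and passes the modified test with $\vec W=\{\mathit{BH}\}$. Note that we do not have to assume that Billy's throw is not a cause. That follows.

## 3 Examples

The proof of Theorem 2.5 turns on a few small mechanisms, three of which are familiar. In reading them, recall that for a binary variable, 0 means "as it actually was" and 1 means "otherwise".

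**Example 3.1:** Suppose that Suzy throws, and Billy is poised to throw if she does not. Let $X=1$ mean that Suzy refrains, $V=1$ that Billy throws, and $Y=1$ that the bottle survives. The mechanism is
$$\mathsf{Pre}=(V=X;\ Y=X\wedge\neg V).$$
Its input-output function is 0. Under the modified test, its summary is $Y=X$. This is the equation that a modeler writes when she leaves the idle backup out of the story. ∎

**Example 3.2:** In an example of Hitchcock [2007], Assassin poisons the coffee iff Bodyguard has put in an antidote. Victim dies iff there is poison and no antidote. If Bodyguard does put in the antidote, then asking whether he caused Victim to survive again gives $\mathsf{Pre}$. If he withholds it, the same question gives the reversed mechanism
$$\mathsf{Rev}=(V=X;\ Y=V\wedge\neg X).$$
Passing $\mathsf{Rev}$ would mean that withholding an antidote caused Victim to survive. All three HP definitions deny this. ∎

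**Example 3.3:** Suppose that lightning strikes and a match is dropped, and either suffices for a forest fire. Asking about the lightning alone gives the overdetermination mechanism
$$\mathsf{Over}=(V=0;\ Y=X\wedge V).$$
It passes the original and updated tests, and fails the modified test. ∎

Some features of the modified definition can look like defects that a further adjustment might remove. Theorem 2.5 shows that no adjustment consistent with the principles removes them.

**Corollary 3.4:** *Let $T$ be basic, stable, and modular.*

*(a) Causality according to $T$ is not transitive.*

*(b) In Example 3.3, the lightning and the match form a cause together, and neither is a cause alone.*

*(c) If Suzy's throw is a cause, then so is Bodyguard's putting in the antidote in Example 3.2, and deciding whether $X=x$ is a cause of $Y=y$ is NP-complete.*

**Proof:** In $\mathsf{Rev}$, $X=0$ is a but-for cause of $V=0$, which is a but-for cause of $Y=0$. Yet $\mathsf{Rev}$ fails both tests. Part (b) is immediate for both tests. In (c), $T$ is the modified test, which $\mathsf{Pre}$ passes, and for which NP-completeness is proved in [Halpern, 2015, Section 5]. ∎

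**Example 3.5:** Neither principle can be dropped from Theorem 2.5.

If we restrict the modified test by requiring $|\vec W|\le1$, we get a basic and stable test. It is passed by $\mathsf{Pre}$, but not by two copies of $\mathsf{Pre}$ in series, so it differs from both tests in the theorem.

If instead we require $\vec W$ to contain every variable outside $\vec X\cup\{Y\}$, we get a test for direct causes. It is basic and modular: to get a summary, set all hidden variables to 0 in the last equation. But $(V=X;\ Y=V)$ fails it.

B3 is also needed. Consider the test that asks only for a directed path of dependencies from $\vec X$ to $Y$. It satisfies B1, B2, and B4, and is stable. Every mechanism has a summary, namely the gate saying that some input with a path to the output is nonzero. ∎

**Example 3.6:** It matters that modularity concerns components whose output is a yes/no event. Consider the equations $V=X$ and $O=X+V$, where $O$ has three values. Followed by either "$Y=1$ iff $O=1$" or "$Y=1$ iff $O=2$", they pass the modified test. No equation for $O$ in terms of the binary variable $X$ alone can produce both nonzero values. So if we demanded summaries for outputs with arbitrary ranges, only the but-for test would remain. ∎

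## 4 Comparison to other approaches

The original and updated tests are not stable. Billy's throw passes them in the coarse model of the rock-throwing story, and fails them in the refined model. A defender of these definitions may therefore reject stability. We can still ask which of their attributions of causality would survive any further detail. This is the question of Halpern and Hitchcock [2010], for positive verdicts, and it leads to the same definition.

**Theorem 4.1:** *The following are equivalent: (a) $(M,\vec u,\vec X,Y)$ passes the modified test; (b) it passes the updated test in every refinement of $M$; (c) it passes the original test in every refinement of $M$.*

**Proof:** Since the modified test is stable, (a) implies (b), which implies (c). Suppose that (a) is false. I use a device of Halpern [2016a], who adds a variable in order to defeat an unwanted contingency.

Let $\vec Z$ be the variables that precede $Y$, with actual values $\vec z$. Let $\theta$ be the condition that the variables in $\vec X\cap\vec Z$ have their actual values, that $\vec Z\ne\vec z$, and that $F_Y=y$. Add a binary variable $N$ that is 1 iff $\theta$ holds. Its actual value is 0. Fix $y'\ne y$, and let the new equation for $Y$ give $y$ if $N=1$, give $y'$ if $N=0$ and $\theta$ holds, and give $F_Y$ otherwise. Eliminating $N$ recovers $M$.

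Suppose that $\vec W$, $\vec w$, and $\vec x'$ satisfy the original test in the new model. Then $Y\notin\vec W$. By (1), $\vec w$ does not set $N$ to 1. So, by (2), $Y=y$ under the intervention $\vec X\gets\vec x$, $\vec W\gets\vec w$, $N\gets0$. This requires that $F_Y=y$ and that $\theta$ be false, so $\vec Z=\vec z$. Thus $\vec w$ gives the variables in $\vec W\cap\vec Z$ their actual values.

Now consider the intervention in (1). Since (a) is false, it gives $F_Y=y$. It also makes $\theta$ false, for if $\vec x'$ agrees with $\vec x$ on $\vec X\cap\vec Z$, then $\vec Z=\vec z$. Hence $Y=y$, contradicting (1). ∎

Many definitions consider only causes that consist of a single variable. Some also distinguish *default* from *deviant* values [Hall, 2007; Hitchcock, 2007], in part to separate the two stories that share the mechanism $\mathsf{Pre}$. To allow for this, let each variable carry a *label* from an arbitrary set. For example, the label could say whether the actual value is the default. Tests and summaries may now depend on the labels. The principles are required for all labelings, and a variable keeps its label under renaming and the other operations.

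**Theorem 4.2:** *Theorem 2.5 also holds (a) for tests that are defined only when $\vec X$ is a single variable, and (b) for tests on labeled models. In particular, a basic, stable, and modular test ignores the labels.*

**Proof:** See Appendix B. ∎

In (a), modularity means that every mechanism, with any number of inputs, has a gate that can replace it within every mechanism with one input. Part (b) shows that a definition that makes use of defaults must give up one of the hypotheses. It does not cover normality orderings on whole worlds [Halpern and Hitchcock, 2015].

Another tradition takes causality to be transmitted along chains, as in Lewis's [1973] definition and Hall's [2004] notion of production. Its examples typically have only binary variables, and this turns out to matter. If every endogenous variable must have exactly two values, then B3 has no application. In its place, I use the following condition on background variables.

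**B3′.** The result is unaffected by eliminating a variable whose equation, in the given context, is constant.

Define the *chain test* on binary mechanisms as follows. Mark the inputs. Then go through the other variables in order, marking a variable if its equation gives 1 under some assignment that is 0 on the unmarked variables. The mechanism passes iff the output is marked. This is three-valued simulation with the inputs unknown, as used by Eichelberger [1965] to detect hazards in circuits.

**Theorem 4.3:** *On binary models, exactly three tests satisfy B1, B2, B3′, B4, stability, and modularity: the but-for test, the modified test, and the chain test.*

**Proof:** See Appendix B. ∎

The chain test is transitive, and it makes Suzy's throw a cause but not Billy's. However, $\mathsf{Rev}$ passes it. By Theorem 2.5, it has no basic, stable, and modular extension to variables with more values.

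I close this section with earlier arguments from principles. Beckers and Vennekens [2018] state principles that place causality between dependence and production, and construct a definition satisfying them. Beckers [2021] derives twelve definitions from the idea that a cause is a necessary element of a sufficient set, and shows that the modified definition is among them. Gallow [2021] is closest in motivation. He requires that verdicts be unchanged, in both directions, when certain inessential variables are removed, and he constructs a definition with this property using defaults. The modified definition does not meet his requirement. The fact that the modified test persists under conservative extensions is not new (see [Halpern, 2016b]). These works construct definitions or compare a given list of them. Theorem 2.5 determines all the definitions that satisfy its hypotheses, and I know of no earlier uniqueness theorem of this kind for an HP definition.

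## 5 Conclusion

Holding variables at their actual values was introduced as a way of handling examples. I have shown that it is forced. Among basic tests, it is the only way to go beyond the but-for test while respecting both refinement and abbreviation of models.

This does not prove that the principles are correct. It does change what a counterexample can show. If we reject one verdict of the modified definition, and are not content with the but-for definition, then we must reject stability, modularity, or one of B1–B4. It would be useful to know which definitions become available under natural weakenings of these conditions, particularly ones that leave room for normality orderings.

## A Proof of Theorem 2.5

**Theorem 2.5.** *A test that is basic, stable, and modular is either the but-for test or the modified test.*

Fix such a test. It suffices to determine it on mechanisms. If $\mathsf{Pre}$ fails, I show that it is the but-for test. If $\mathsf{Pre}$ passes, I first show that $\mathsf{Rev}$ and $\mathsf{Over}$ fail. These three verdicts then determine the summary of every mechanism with one hidden variable, and induction does the rest.

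I use the following notation.

- $\langle\varphi\rangle$ is 1 if $\varphi$ holds and 0 otherwise. Gates are ordered pointwise.
- If $p$ is a setting of some variables and $X$ is binary, then $pX$ is $p$ if $X=1$, and the all-zero setting if $X=0$.
- Within a list of equations, "$O=m$" stands for the equations of $m$, with the output named $O$.
- If $m$ has inputs $\vec J$, and $f$ is a zero-preserving map from settings of $\vec I$ to settings of $\vec J$, then $m[f]$ is the mechanism with inputs $\vec I$ that results from substituting $f(\vec I)$ for $\vec J$ throughout $m$.

The relation $\approx$ is an equivalence relation. A component of a component is a component, so replacing a component of $n$ by an interchangeable one gives a mechanism interchangeable with $n$. The same is true of applying B2 or B3 to a hidden variable of $n$.

**Lemma A.1:**

*(a) If $g$ is a summary of $m$, then $m$ passes iff $g\ne0$. If $m$ fails, so does every mechanism that ends with the component $m$.*

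*(b) If $|m|\ne0$, then $m$ passes.*

*(c) If $m$ fails, then $m[f]$ fails.*

*(d) If no equation of $m$ depends on an input, then $m$ fails.*

**Proof:** The first claim of (a) follows from B4, since $m$ is a component of itself. For the second, replace $m$ by the gate 0, delete the remaining hidden variables from last to first using B2, and apply B4.

Part (b) holds by stability, since $m$ refines $|m|$. For (c), the mechanism $(\vec J=f(\vec I);\ Y=m)$ fails by (a), and it refines $m[f]$. For (d), the equations of $m$ form a component with no inputs, and the only gate with no inputs is 0. ∎

**Lemma A.2:** *If $\mathsf{Pre}$ fails, then the test is the but-for test.*

**Proof:** Let $g$ be a summary of $m$, and let $n=(V=m;\ Y=g\wedge\neg V)$. Replacing the component $m$ by $g$ turns $n$ into $\mathsf{Pre}[g]$, which fails by Lemma A.1(c). So $n$ fails, and by Lemma A.1(b), $|n|=g\wedge\neg|m|=0$. If $m$ passes, then $g\ne0$, and hence $|m|\ne0$. The converse is Lemma A.1(b). ∎

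The next three lemmas concern a mechanism with binary inputs $A$ and $B$ whose output requires two mutually exclusive changes:
$$\mathsf{Excl}=(V=A\wedge\neg B;\ Y=V\wedge B).$$

**Lemma A.3:** *If $\mathsf{Excl}$ fails, then $\mathsf{Over}$ and $\mathsf{Rev}$ fail.*

**Proof:** Substituting $A=0$ and $B=X$ in $\mathsf{Excl}$ gives $\mathsf{Over}$. For $\mathsf{Rev}$, consider
$$(V=X;\ O=V\wedge\neg X;\ Y=O\wedge X).$$
Its last two equations form the component $\mathsf{Excl}$, with inputs $V$ and $X$, so it fails. Its first two equations form the component $\mathsf{Rev}$. If $\mathsf{Rev}$ passed, its summary would be $X$, the only nonzero gate with one binary input. Then $(O=X;\ Y=O\wedge X)$ would fail, contradicting Lemma A.1(b). ∎

**Lemma A.4:** *Suppose that $\mathsf{Pre}$ passes. Let $\ell$ be a list of equations, and let $G\le G'$ be zero-preserving Boolean-valued functions of the inputs and the variables of $\ell$. If $(\ell;\ Y=G)$ passes, then so does $(\ell;\ L=G';\ Y=L)$.*

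**Proof:** Let $L$ have range $\{0,1,2\}$, and consider the mechanism with input $L$ given by
$$r=(N=\langle L=1\rangle;\ Y=\langle L\ne0\rangle\wedge\neg N).$$
Then $|r|=\langle L=2\rangle$. Let $h$ be a summary of $r$. I claim that $h=\langle L\ne0\rangle$.

For $p\in\{1,2\}$, the mechanism $(L=pX;\ Y=r)$ passes. If $p=1$, it refines $\mathsf{Pre}$, and if $p=2$, its input-output function is nonzero. So $(L=pX;\ Y=h(L))$ passes. If $h(p)=0$, then B3 lets us identify the values $p$ and 0 of $L$. After that, no equation depends on $X$, contradicting Lemma A.1(d). This proves the claim.

Since $G+G'=2$ iff $G=1$, the mechanism $(\ell;\ L=G+G';\ Y=r)$ refines $(\ell;\ Y=G)$, so it passes. Replace $r$ by $\langle L\ne0\rangle$, and then identify the values 1 and 2 of $L$. The result is $(\ell;\ L=G';\ Y=L)$. ∎

**Lemma A.5:** *If $\mathsf{Pre}$ passes, then $\mathsf{Excl}$ fails.*

**Proof:** Let $J$ have range $\{0,1,2\}$, and let
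$$e=(V=\langle J=1\rangle;\ Y=V\wedge\langle J=2\rangle).$$
Then $\mathsf{Excl}=e[f]$, where $f(A,B)$ is 2 if $B=1$ and is $A$ otherwise. So it suffices to show that $e$ fails.

If $e$ passes, then a summary of $e$ has value 1 at some $p\in\{1,2\}$. By Lemma A.1(b) and the definition of a summary, $(J=pX;\ Y=e)$ passes. Apply Lemma A.4 to its last equation, taking $G'=\langle J=2\rangle$ if $p=1$ and $G'=V$ if $p=2$. We find that one of the following passes:
$$(J=X;\ V=\langle J=1\rangle;\ L=\langle J=2\rangle;\ Y=L),$$
$$(J=2X;\ V=\langle J=1\rangle;\ L=V;\ Y=L).$$
In the first, delete $V$ and identify the values 1 and 0 of $J$. In the second, identify the values 2 and 0 of $J$. In either case, no equation now depends on $X$, contradicting Lemma A.1(d). ∎

I now turn to computing summaries.

**Lemma A.6:** *If $\mathsf{Rev}$ fails, then every mechanism $m$ has a unique summary $\widehat m$. Moreover,*
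$$|m|\le\widehat m\qquad\text{and}\qquad\widehat{m[f]}\le\widehat m[f].$$

**Proof:** Let $g$ be a summary of $m$, and let $n=(V=m;\ Y=V\wedge\neg g)$. Replacing $m$ by $g$ gives $\mathsf{Rev}[g]$, so $n$ fails. Thus $|n|=0$, that is, $|m|\le g$. If $g'$ is another summary of $m$, then $g$ is a summary of the gate $g'$, so $g'=|g'|\le g$. By symmetry, $g'=g$.

Since $n$ fails, so does $n[f]=(V=m[f];\ Y=V\wedge\neg g[f])$. Replace the component $m[f]$ by its summary. By Lemma A.1(b), $\widehat{m[f]}\wedge\neg g[f]=0$. ∎

If $H$ is a gate with the same inputs as $m$, let $m\cdot H$ be the result of replacing the last equation $Y=G$ of $m$ by $Y=G\wedge H$.

**Lemma A.7:** *Suppose that $\mathsf{Rev}$ and $\mathsf{Over}$ fail. For all gates $F$ and $H$ and mechanisms $m$ with the same inputs,*

*(a) $(V=F;\ Y=V)\approx F$;*

*(b) $(V=F;\ Y=V\wedge H)\approx F\wedge H$;*

*(c) $\widehat{m\cdot H}=\widehat m\wedge H$.*

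**Proof:** For (a), the mechanism $c=(V=X;\ Y=V)$ passes, so $\widehat c=X$. By Lemma A.6, $F=|c[F]|\le\widehat{c[F]}\le\widehat c[F]=F$.

For (b), let $d=(V=A;\ Y=V\wedge B)$, with binary inputs $A$ and $B$. I claim that $\widehat d\le A\wedge B$.

First consider $(A=0;\ V=A;\ Y=V\wedge B)$, with input $B$. Its first two equations form a component with no inputs. Replacing that component by $V=0$ gives $\mathsf{Over}$, so the mechanism fails. Hence $(A=0;\ Y=\widehat d(A,B))$ fails, and $\widehat d(0,1)=0$ by Lemma A.1(b).

Next consider $(B=0;\ V=A;\ Y=V\wedge B)$, with input $A$. Its first two equations can be listed in either order. The equations for $B$ and $Y$ form the component $\mathsf{Over}$, with input $V$, so the mechanism fails. Hence $(B=0;\ Y=\widehat d(A,B))$ fails, and $\widehat d(1,0)=0$.

This proves the claim. The mechanism in (b) is $d[F,H]$, so by Lemma A.6 its summary is both at least and at most $F\wedge H$.

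For (c), let $n=(O=m;\ Y=O\wedge H)$. The last two equations of $n$ form a component whose inputs are all the earlier variables. Applying (b) to this component gives $n\approx m\cdot H$. Replacing $m$ by $\widehat m$ first, and then applying (b), gives $n\approx\widehat m\wedge H$. ∎

**Lemma A.8:** *Suppose that $\mathsf{Pre}$ passes and that $\mathsf{Rev}$ and $\mathsf{Over}$ fail. If $m=(V=F(\vec I);\ Y=G(\vec I,V))$, then for every setting $p$ of $\vec I$,*
$$\widehat m(p)=G(p,F(p))\vee G(p,0).$$

**Proof:** Both sides are 0 if $p$ is the all-zero setting. Otherwise, $\delta=\langle\vec I=p\rangle$ is a gate. Let $g(v)=G(p,v)$, and let
$$n=m\cdot\delta=(V=F;\ Y=\delta\wedge g(V)).$$
By Lemma A.7(c), $\widehat m(p)=\widehat n(p)$. We must show that $\widehat n(p)=g(F(p))\vee g(0)$.

If $g$ is constant, this follows by deleting $V$. Otherwise, use B3 to identify the values of $V$ on which $g$ agrees. Then $V$ becomes binary, with the equation $V=F'$, where $F'=\langle g(F)\ne g(0)\rangle$.

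If $g(0)=0$, then $n\approx(V=F';\ Y=\delta\wedge V)$. By Lemma A.7(b), $\widehat n(p)=F'(p)=g(F(p))$, as required.

If $g(0)=1$, then $n\approx(V=F';\ Y=\delta\wedge\neg V)$, and we must show that $\widehat n(p)=1$. Let $H$ be a new binary variable. Consider two mechanisms with inputs $\vec I$ and $H$:
$$s=(V=H;\ Y=\delta\wedge\neg V),\qquad t=(V=H;\ Y=H\wedge\neg V).$$
The equations of $t$ form the component $\mathsf{Pre}$, with input $H$. Since $\mathsf{Pre}$ passes, $\widehat t=H$. Also, $s\cdot H$ and $t\cdot\delta$ are the same mechanism. By Lemma A.7(c),
$$\widehat s\wedge H=H\wedge\delta,$$
so $\widehat s(p,1)=1$. By Lemma A.6, $\widehat s(p,0)\ge|s|(p,0)=1$.

Finally, use Lemma A.7(a) to expand the equation $V=F'$, and then summarize $s$:
$$n\ \approx\ (H=F';\ V=H;\ Y=\delta\wedge\neg V)\ \approx\ (H=F';\ Y=\widehat s(\vec I,H)).$$
The input-output function of the last mechanism is 1 at $p$, whatever $F'(p)$ is. By Lemma A.6, $\widehat n(p)=1$. ∎

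**Proof of Theorem 2.5:** If $\mathsf{Pre}$ fails, apply Lemma A.2. If it passes, then $\mathsf{Rev}$ and $\mathsf{Over}$ fail by Lemmas A.5 and A.3, so Lemma A.8 applies. I show by induction on the number of hidden variables that the test agrees with the modified test.

For gates, this is B4. Otherwise, the last two equations, $V=F$ and $Y=G$, form a component whose inputs $\vec I$ are all the earlier variables. Replace it by
$$Y=G(\vec I,F(\vec I))\vee G(\vec I,0).$$
By Lemma A.8, this does not change the result of the given test. It does not change the result of the modified test either, since the admissible values of $V$ are exactly $F(\vec I)$ and 0. The new mechanism has one hidden variable fewer, so the induction hypothesis applies. ∎

## B Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2:** For (a), let $T$ be defined on mechanisms with one input. Say that a mechanism $m$ with inputs $\vec I$ passes $T^*$ if $(\vec I=pX;\ Y=m)$ passes $T$ for some setting $p$.

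On mechanisms, $T^*$ inherits B1–B3 and stability from $T$, and every summary for $T$ is a summary for $T^*$. It also satisfies B4. The gate 0 fails $T^*$, by B2 and B4 for $T$. If $g(p)=1$, then $(\vec I=pX;\ Y=g)$ refines $Y=X$, so $g$ passes $T^*$.

By Appendix A, $T^*$ is the but-for test or the modified test. A mechanism with one input passes $T$ iff it has a nonzero summary, which holds iff it passes $T^*$.

For (b), the proof of Lemma A.1 applies to all labelings. The result of the test does not depend on the label of the output. Indeed, suppose that $m$ fails. Then $(O=m;\ Y=O)$ fails for any label on $Y$, as we see by replacing $m$ by 0 and using Lemma A.1(d). Eliminating $O$ gives $m$ with the new output label, which therefore fails as well.

Suppose that some labeled version of $\mathsf{Pre}$ fails, and let $\lambda$ be the label of its hidden variable. The proof of Lemma A.2 shows that the test agrees with the but-for test on mechanisms with output label $\lambda$, and hence on all mechanisms. Otherwise, every labeled version of $\mathsf{Pre}$ passes. Then Lemmas A.3–A.8 and the final induction go through for all labelings, with the auxiliary variables labeled arbitrarily. ∎

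**Proof of Theorem 4.3:** The three tests are distinguished by $\mathsf{Pre}$ and $\mathsf{Rev}$. All three satisfy B1, B2, B3′, and B4. The proof of Proposition 2.4 shows that the first two are stable and modular.

For the stability of the chain test, suppose that $m$ results from $m'$ by eliminating $H$. By induction along the order, every variable marked in $m$ is marked in $m'$. To see this, extend the assignment that marks it in $m$ by giving $H$ the value of its equation. If that value is 1, then $H$ is marked in $m'$, so the extended assignment is allowed.

For modularity, let $g(p)=1$ iff marking just the inputs of $m$ that are 1 in $p$ leads to marking the output. Since $g$ is monotone, a set of marked inputs marks the output of the gate $g$ iff it marks that of $m$. So $g$ is a summary of $m$.

Conversely, fix a test that satisfies the hypotheses. Lemmas A.1–A.3, A.6, and A.7 use neither B3 nor nonbinary auxiliary variables. Lemma A.8 uses B3 only to make $V$ binary. So all these lemmas remain available. By B3′ and B4, $\mathsf{Over}$ fails. Thus, if $\mathsf{Pre}$ fails, we have the but-for test, and if $\mathsf{Pre}$ passes and $\mathsf{Rev}$ fails, we have the modified test. Suppose, then, that both pass. By Lemma A.3, $\mathsf{Excl}$ passes too.

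I first show that the test agrees with the chain test on every mechanism of the form $m=(V=F(\vec I);\ Y=G(\vec I,V))$. If $F=0$ or $G=0$, this follows from B2, B3′, and B4. Otherwise, $m$ passes the chain test. Suppose for a contradiction that it fails the given test. Choose $p$ with $F(p)=1$, and $q$ such that $g(v)=G(q,v)$ is not identically 0.

The mechanism $(O=m;\ Y=O\wedge\langle\vec I=q\rangle)$ fails, as we see by replacing $m$ by 0 and using B3′. By stability, so does the result of eliminating $O$, namely
$$n=(V=F;\ Y=g(V)\wedge\langle\vec I=q\rangle).$$
Thus $|n|=0$, so $g(F(q))=0$. It follows that $g(V)$ is either $\neg V$ or $V$. There are three cases.

- If $g(V)=\neg V$, then $F(q)=1$. Substituting $qX$ for $\vec I$ turns $n$ into $\mathsf{Pre}$.
- If $g(V)=V$ and $q$ is the all-zero setting, then substituting $pX$ for $\vec I$ turns $n$ into $\mathsf{Rev}$.
- If $g(V)=V$ and $q$ is not the all-zero setting, then $F(q)=0$, so $p\ne q$. Substituting $q$ when $B=1$ and $pA$ when $B=0$ turns $n$ into $\mathsf{Excl}$.

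Each case contradicts Lemma A.1(c).

Now let $m$ be any mechanism with one hidden variable, let $h$ be a summary of $m$, and let $S\subseteq\vec I$. Let $m_S$ and $h_S$ result from substituting 0 for the inputs outside $S$. By B3′, making this substitution gives the same verdict as turning those inputs into hidden variables with the equation 0. Hence $m_S$ passes iff $h_S$ does. On both of these, the test agrees with the chain test. So marking $S$ marks the output of $m$ iff it marks the output of $h$.

Replacing the last two equations of a mechanism by a summary therefore preserves the results of both the given test and the chain test. By induction on the number of hidden variables, the two tests agree. ∎
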